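# VertiPivot: Near-Optimal Private Vertical Data Synthesis without Shared Secrets, for Average Marginal Error in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private synthetic data is commonly judged by its average total variation error on $k$-way marginals. In the vertical federated setting, the $d$ attributes of every record are divided among $m\ge2$ parties. We determine how many records this division costs when the shares are equal and the whole transcript is public and $(\epsilon,\delta)$-differentially private.

Let $D=\min\{d,m/\alpha^2\}$. Up to logarithmic factors, average error $\alpha$ takes
$$\frac{\sqrt d}{\alpha^2\epsilon}+\frac{\sqrt D}{\alpha^3\epsilon^2}$$
records. This holds for fixed $k\ge2$ and fixed attribute domains, small $\alpha$, $\epsilon\le1$ and $0<\delta\le\epsilon^3/d$. We require $d\ge\alpha^{-2}$ if $k=2$ or $m=2$, and $d\ge(\alpha\epsilon)^{-4(k-1)}$ otherwise.

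The first term is the rate of a trusted curator. In this range, partitioning therefore costs a factor of at most about $1/(\alpha\epsilon)$, even with one attribute per party. Two rounds attain the rate, and the lower bound holds for any number of rounds. For $k=2$, or under the second dimension condition, we also determine the one-round rate, whose second term is $D/(\alpha^2\epsilon^2)$. The results concern sample complexity: our final conversion into records takes exponential time.

## 1 Introduction

Organizations that cannot exchange personal records can still share a synthetic table that reproduces their statistics. If the table is generated with differential privacy (DP) [2], it supports any later analysis at no further privacy cost. A trusted curator can preserve the $k$-way marginals of $d$ attributes to error $\alpha$ with about $\sqrt d/(\alpha^2\epsilon)$ records [4].

Often there is no such curator, because different parties hold different attributes of the same people. For this *vertical* setting, Zhao et al. [1] proposed VertiMRF. Each party shares a private local model [5] and a sketch of its attributes, and a server combines them. The method is evaluated by the average total variation distance (TVD) over random marginals. That work leaves three quantitative questions.

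*Q1: How much accuracy must be lost on cross-party correlations?* The experiments in [1] show a gap to the central model. They cannot tell whether a better protocol would close it.

*Q2: How does the loss depend on the number of parties?* The measured error grows as the attributes are spread more thinly.

*Q3: Can the curse of dimensionality be avoided without a shared secret?* The sketches of [1] need a hash key that every party knows and the server does not. The bound for their key-free baseline, randomized response, calls for about $d^k/(\alpha^2\epsilon^{2k})$ records.

The closest minimax results concern two parties and second moments. They cover one correlation [7], and covariance matrices under one-round protocols [6]. We answer the three questions for average TVD, in the model where every message is public. Our contributions are as follows.

- We give a two-round protocol, VertiPivot. For fixed $k,\alpha,\epsilon$ and domain size, it uses $\tilde O(\sqrt d)$ records for every number of equal-sized parties. Only $\tilde O(\alpha^{-2})$ random attributes are released record by record.
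- We prove a lower bound against arbitrary interaction. Its main step shows that one record contributes only $O(\epsilon^2)$, in nuclear norm, to the gradient of the transcript law on a suitable family of distributions.
- The upper and lower bounds match in $d,m,\alpha$ and $\epsilon$, up to logarithms, for small $\alpha$ and $\delta$ in the dimension ranges of Theorem 1.
- We determine the one-round rate for $k=2$, and for every fixed $k$ when $d$ is large. With one attribute per party and fixed small $\alpha$ and $\epsilon$, one round needs order $d$ records and two rounds need order $\sqrt d$.

Under the conditions of Theorem 1, the price of partitioning depends on $d$ and $m$ only through the number $w=d/m$ of attributes per party:

| Attributes per party | Records needed relative to a curator, up to logarithms |
|---|---|
| $w\le\alpha^{-2}$ | $1/(\alpha\epsilon)$ |
| $\alpha^{-2}\le w\le\alpha^{-4}\epsilon^{-2}$ | $1/(\alpha^2\epsilon\sqrt w)$ |
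| $w\ge\alpha^{-4}\epsilon^{-2}$ | $1$ |

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The order $k\ge2$ and the attribute domain size $u\ge2$ are fixed. The notation $\tilde O,\tilde\Theta$ hides constants depending on them and powers of $\log(d/(\alpha\epsilon\delta))$. Throughout, $d\ge k$, $\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1/3]$.

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for every event $E$ and all tables $X,X'$ that differ by replacing one record. We account for privacy with zero-concentrated DP (zCDP).

**Lemma 1** ([3]). *Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. An $(\epsilon,0)$-DP mechanism is $\epsilon^2/2$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

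The next bound is of a standard kind [20]. Appendix A.1 proves the version we need.

**Lemma 2.** *Let $d\ge4$ and $\delta\le\epsilon^3/d$. If $\Pi$ is an $(\epsilon,\delta)$-DP release of one random record $x$ taking at most $2^d$ values, then $I(x;\Pi)\le\kappa:=C\epsilon^2$ for an absolute constant $C$.*

### 2.2 Probabilistic Tools

We use three standard facts repeatedly.

**(F1)** An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. Its norm exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$.

**(F2)** Let $W_l$ be independent centered symmetric $a\times a$ matrices with $\lambda_{\max}(W_l)\le1$ and $\|\sum_l\mathbb EW_l^2\|\le V$. Then $\Pr[\lambda_{\max}(\sum_lW_l)\ge x]\le a\exp(-\frac{x^2/2}{V+x/3})$ [23, Theorem 1.4].

**(F3)** Suppose $\mathbb E_{\theta\sim\nu}\,e^{\langle M,\theta\rangle}\le e^{\tau^2\|M\|_F^2/2}$ for all $M$. By the Donsker–Varadhan inequality, every law $\nu'$ satisfies $\|\mathbb E_{\nu'}\theta\|_F^2\le2\tau^2\,\mathrm{KL}(\nu'\|\nu)$.

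### 2.3 Marginals as Tensors

For a table $X$ with records $x_1,\dots,x_n\in[u]^d$, let $X_S$ be its empirical distribution on the attribute set $S$. Define
$$\mathrm{TVD}_k(X,X')=\binom dk^{-1}\sum_{|S|=k}\mathrm{TV}(X_S,X'_S).$$
Let $z_i\in\mathbb R^{du}$ be the one-hot encoding of $x_i$ divided by $\sqrt d$, so that $\|z_i\|=1$. Put $T(X)=\frac1n\sum_iz_i^{\otimes k}$.

**Lemma 3.**

*(i) $\mathrm{TVD}_k(X,X')\le\frac12(eu)^{k/2}\|T(X)-T(X')\|_F$.*

*(ii) For vectors $a_i,b_i$ with $\|b_i\|\le1$, we have $\|\frac1n\sum_ia_i\otimes b_i\|_F^2\le\|\frac1n\sum_ia_ia_i^\top\|$.*

*Proof.* The quantity $\|T(X)-T(X')\|_F^2$ is the mean squared Euclidean distance between the two marginals on a uniform tuple in $[d]^k$. The tuple has distinct entries with probability at least $k!/k^k\ge e^{-k}$, and a marginal has $u^k$ cells. Cauchy–Schwarz gives (i). Part (ii) is the inequality $\|A^\top B\|_F\le\|A\|\|B\|_F$ for the matrices with rows $a_i$ and $b_i$. ∎

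## 3 Vertical Data Synthesis with a Public Transcript

### 3.1 Problem Definition

There are $m\ge2$ parties and a server. Party $j$ holds a table $X^j$ with $w=d/m$ attributes of the same $n$ aligned records. Its part of $z_i$ is $z_i^j$, and $\|z_i^j\|^2=1/m$.

A protocol has finitely many rounds. Each message depends on the sender's data, the sender's independent private coins, public coins and earlier messages. The transcript $\Pi$ consists of the public coins, all messages and the server's output table $\hat X$. In a *one-round* protocol, all parties send one message simultaneously.

**Adversary model.** The adversary sees $\Pi$ and is computationally unbounded. We require $\Pi$ to be $(\epsilon,\delta)$-DP when a whole record is replaced at all parties at once. Shared secret keys and hidden channels are excluded. Some such restriction is needed for a separation from the central model, since secure computation can otherwise emulate a curator.

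We use the usual product form of a transcript. Let $\mu$ be the transcript law obtained by replacing each message kernel with its average over the sender's finitely many inputs. With respect to $\mu$, the transcript has a bounded density
$$P(t\mid X)=\prod_{j=1}^mp_j(t\mid X^j).\tag{1}$$

**Our goal.** A protocol is *$\alpha$-accurate* if $\mathbb E\,\mathrm{TVD}_k(X,\hat X)\le\alpha$ for every table $X$ with $n$ records. No distributional assumption is made. Let $n^*$ be the least number such that a private $\alpha$-accurate protocol exists for every $n\ge n^*$. Define $n^*_1$ in the same way for one-round protocols.

### 3.2 Overview of Our Results

With $D=\min\{d,m/\alpha^2\}$, set
$$R_{\rm int}=\frac{\sqrt d}{\alpha^2\epsilon}+\frac{\sqrt D}{\alpha^3\epsilon^2},\qquad R_{\rm one}=\frac{\sqrt d}{\alpha^2\epsilon}+\frac{D}{\alpha^2\epsilon^2},\qquad L_k=\frac1{\alpha^{2k}\epsilon^{2k-2}}.$$

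**Theorem 1 (Optimal Rates).** *There is an absolute constant $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, $d\ge\alpha^{-2}$ and $\delta\le\epsilon^3/d$. Suppose that at least one of these conditions holds:*

- *(a) $k=2$;*
- *(b) $d\ge(\alpha\epsilon)^{-4(k-1)}$;*
- *(c) $m=2$;*
- *(d) $m$ and $\epsilon$ are fixed, and hidden constants may depend on them.*

*Then $n^*=\tilde\Theta(R_{\rm int})$, and two rounds attain this rate. Under (a) or (b), also $n_1^*=\tilde\Theta(R_{\rm one})$.*

By Lemma 3(ii), all directions of second moment below about $\alpha^2$ can be discarded together. Only about $\alpha^{-2}$ directions remain. The difficulty is that they are spread over the parties.

VertiPivot finds them in two steps. Each party first reduces its own dimension. It then correlates its data with noisy copies of a few random attributes, which we call *pivots*. Sections 4–6 give the upper bounds and Section 7 the lower bounds. Appendix A.8 combines them.

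## 4 Private Information Sharing

Take $c=c(k,u)$ small and $C$ a large absolute constant, and set
$$\eta=c\alpha^2,\quad\beta=\frac\alpha6,\quad s=\Big\lceil\frac C\eta\log\frac{du}\beta\Big\rceil,\quad\sigma=\frac{8\sqrt{k\log(1/\delta)}}\epsilon,\quad b=\lceil s\sigma^2\rceil.$$
The two-round protocol uses $p=1/(\sigma\sqrt s)$. The one-round protocol uses $p=0$.

### 4.1 Local Encoding in Phases 1 and 2

**Phase 1: Local subspaces.** Party $j$ adds independent $N(0,\sigma^2/(n^2m))$ noise to the entries of $\frac1n\sum_iz_i^jz_i^{j\top}$. It symmetrizes the result and publishes it. Let $H_j$ be the span of the eigenvectors with eigenvalue above $2\eta/m$, and let $H=\bigoplus_jH_j$. Let $y_i$ be the projection of $z_i$ onto $H$, and let $Y$ have rows $y_i$. Party $j$ knows the $H_j$-component of every $y_i$.

**Phase 2: Signed batch sums.** Split $[n]$ into $\lceil n/b\rceil$ batches of size at most $b$. Independently for each record, public coins draw $(\xi_{i1},\dots,\xi_{ik})$ uniformly among the sign vectors with product $1$. For every batch $I$ and every $l\in[k]$, the parties publish
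$$S_{I,l}=\sum_{i\in I}\xi_{il}\,y_i+\sigma g_{I,l}.$$
Here the $g_{I,l}$ are independent standard Gaussian vectors in $H$. Each party publishes its own component.

### 4.2 Pivots in Phases 3 and 4

**Phase 3: Noisy pivots.** Repeat the following independently $s$ times. Public coins choose a uniform attribute $a\in[d]$ and a uniform map $\omega:[u]\to\{\pm1\}$. Put $f_i=\omega(x_{ia})$. The owner of $a$ publishes independent signs $\varphi_i$ with mean $pf_i$, for $i\in[n]$. The resulting columns form $\Phi\in\{\pm1\}^{n\times s}$.

**Phase 4: Pivot correlations.** The parties publish their components of
$$W=\frac{Y^\top\Phi}{n\sqrt s}+\frac\sigma nG,$$
where the columns of $G$ are independent standard Gaussian vectors in $H$.

Phases 1–3 form the first round and Phase 4 the second. When $p=0$, public coins can generate $\Phi$, and all four phases fit in one round.

### 4.3 Privacy

**Theorem 2 (Privacy Analysis).** *For either choice of $p$, the transcript is $(\epsilon,\delta)$-DP.*

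*Proof.* Given earlier messages, the statistics of Phases 1, 2 and 4 have sensitivities at most $2/(n\sqrt m)$, $2\sqrt k$ and $2/n$, counting all parties together. Their zCDP costs sum to at most $(2k+4)/\sigma^2$. Each pivot is $(3p,0)$-DP, because $\log\frac{1+p}{1-p}\le3p$ for $p\le1/2$. The pivots together cost at most $9/(2\sigma^2)$. The total is at most $7k/\sigma^2$, and Lemma 1 applies. ∎

## 5 Synthesis in the Central Server

**Phase 5: Global estimate.** Let $P$ be the orthogonal projection onto the column space of $W$. Its rank is at most $s$. The server computes
$$\hat T=\frac1n\sum_IPS_{I,1}\otimes\cdots\otimes PS_{I,k}.$$

**Phase 6: Synthetic records.** The server outputs an $n$-record table $\hat X$ that minimizes $\|T(\hat X)-\hat T\|_F$.

Phases 1–5 take polynomial time for fixed $k$, and $\hat T$ already contains estimates of all $k$-way marginals. Phase 6 is an exhaustive search.

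The next lemma says that $P$ captures every important direction. The two terms on the left of its hypothesis lead to the two-round and one-round rates.

**Lemma 4.** *Condition on Phase 1, and let $\Sigma=Y^\top Y/n$. There is an absolute constant $C'$ such that, if*
$$p^2\eta^2+\frac\eta n\ \ge\ \frac{C'\sigma^2(\dim H+s)}{n^2},$$
*then $\|(I-P)\Sigma(I-P)\|\le4\eta$ with probability at least $1-2\beta$.*

**Theorem 3 (Error Analysis).** *For every $m\ge2$ dividing $d$, two-round VertiPivot is $\alpha$-accurate once $n\ge\tilde O(R_{\rm int}+L_k)$. One-round VertiPivot is $\alpha$-accurate once $n\ge\tilde O(R_{\rm one}+L_k)$. The hidden constants do not depend on $m$.*

The proofs are in Appendices A.2 and A.3.

## 6 Reducing the Additive Term for Few Parties

The term $L_k$ does not depend on $d$ or $m$, but its exponent in $1/\alpha$ grows with $k$. For a bounded number of parties, this growth can be removed.

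We split each local subspace into bands of comparable variance, which divides the moment tensor into blocks. For each block, the party with the lowest-variance band acts as a selector. The other parties publish noisy vectors, and the selector privately picks a tensor that fits them. Its low variance offsets the large dimension of the block.

**Theorem 4 (Error Analysis for Few Parties).** *Fix $m\ge2$ and let $q=\min\{k,m\}$. There is a two-round $(\epsilon,\delta)$-DP protocol that is $\alpha$-accurate once*
$$n\ge\tilde O\Big(\frac{\sqrt d}{\alpha^2\epsilon}+\frac1{\alpha^4\epsilon^{2q-2}}\Big).$$
*The hidden constants may depend on $m$.*

The selection uses exhaustive search. The protocol and its proof are in Appendix A.4.

## 7 Lower Bounds

**Theorem 5 (Lower Bounds).** *There are absolute constants $c_1,\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, $d\ge\alpha^{-2}$ and $\delta\le\epsilon^3/d$. Every $(\epsilon,\delta)$-DP protocol that is $\alpha$-accurate on $n\ge\alpha^{-2}$ records has $n\ge c_1R_{\rm int}$. If it has one round, then $n\ge c_1R_{\rm one}$.*

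**Hard distributions.** We use two values of each attribute, labelled $\pm1$. Let $r=\lfloor c_0/\alpha^2\rfloor$ for a small absolute constant $c_0\le1/3$. Each party has $w'=\min\{w,r\}$ underlying bits per record, repeated cyclically to fill its $w$ attributes. There are $N=mw'$ underlying bits in all.

Let $A\in\mathbb R^{N\times r}$ consist of one $w'\times r$ block $A_j$ per party, with $\|A_j\|\le1$. Define
$$K=AA^\top+\operatorname{diag}_j(I-A_jA_j^\top)\succeq0.$$
The underlying bits of each record are drawn independently as
$$x=\operatorname{sign}(v+\xi),\qquad v\sim N(0,K),\quad\xi\sim N(0,I)\ \text{independent}.$$
The diagonal blocks of $K$ are identities. Each party's underlying bits are therefore uniform, whatever $A$ is.

The first $\lceil m/2\rceil$ parties are *anchors*. Their $N_0$ rows of $A$ run cyclically through the standard basis of $\mathbb R^r$. The remaining $N_1$ rows form the unknown parameter $\Theta$, with blocks $\Theta_j$. For small $\alpha$,
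$$N_0\ge N_1\ge\max\{N/3,\ r\},\qquad N\ge c_0D/2.$$

Let $P_\Theta(t)$ be the density of the transcript. Set $B=2\sqrt{N_1/r}$ and
$$\mathcal C=\{\Theta:\ \|\Theta\|\le B,\ \|\Theta_j\|\le1\text{ for all }j\}.$$

Accuracy forces the transcript law to react strongly to $\Theta$.

**Lemma 5.** *Under the assumptions of Theorem 5, there is a prior $\pi$ on $\mathcal C$ with the following property. For every $\alpha$-accurate mechanism, central or distributed, the posterior mean $\bar\Theta(t)=\mathbb E[\Theta\mid\Pi=t]$ satisfies*
$$\mathbb E_{\Theta\sim\pi}\int\langle\bar\Theta(t),\nabla_\Theta P_\Theta(t)\rangle\,d\mu(t)\ge\frac{N_1r}{128}.$$
*Moreover, $I(\Theta;\Pi)\ge N_1r/128$.*

A private public transcript can react only weakly through any one record.

**Lemma 6.** *Fix all records but one, and draw that one from the distribution above. Let $Q_\Theta(t)$ be the resulting transcript density of an $(\epsilon,\delta)$-DP protocol, with $d,\delta$ as in Lemma 2. Then for $\Theta\in\mathcal C$,*
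$$\int\|\nabla_\Theta Q_\Theta(t)\|_*\,d\mu(t)\le4\kappa=O(\epsilon^2).$$

For a curator, the usual argument gives only a bound of $O(\epsilon)$ in Frobenius norm. That permits nuclear norm of order $\epsilon\sqrt r$. The ratio $\sqrt r/\epsilon\asymp1/(\alpha\epsilon)$ is the largest price in the table of Section 1. The proofs are in Appendices A.5–A.7.

## 8 Related Work

Three lines of work are closest to ours.

**Private vertical synthesis and estimation.** VertiMRF [1] supplies our problem, our error measure, and the plan of combining accurate local information with coarse cross-party information. Other systems use secure computation [10, 11]. Those systems and the keyed sketches of [1] fall outside our lower bounds.

Chakraborty, Auddy and Cai [7] estimate a correlation from matched noisy batch sums. Phase 2 is a $k$-fold signed version of that device. Zare Moayedi et al. [6] obtain tight one-round, two-party rates for sub-Gaussian covariance estimation under pure DP. For a balanced split, their Frobenius rate corresponds to $d/(\alpha^2\epsilon^2)$ records at per-entry error $\alpha$. It concerns the high-accuracy range $\alpha\lesssim d^{-1/2}$, which is complementary to ours. Interaction in two-party private regression is studied in [8], and separately randomized coordinates in [9].

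**Average error and low-rank structure.** Dwork, Nikolov and Talwar [13] study average marginal error in the central model. Boedihardjo, Strohmer and Vershynin [12] use the leading eigenspace of the second-moment matrix to preserve most marginals, also centrally. Our truncation builds on that idea. Phase 1 is the private PCA of [14]. Column sampling and randomized range finding are classical [15, 16], and a private range finder appears in [17]. The selection in Theorem 4 follows the pattern of private hypothesis selection [25].

**Lower-bound techniques.** The central rate originates in the fingerprinting bounds of Bun, Ullman and Vadhan [18]. We use the score form of that method [19], and include a proof of the central term for average TVD. The link between DP and information cost is due to McGregor et al. [20]. Conditioning to make the parties' inputs independent comes from [21], and Fisher information in public protocols is studied in [22]. To our knowledge, the nuclear-norm bound of Lemma 6 and the resulting dependence on the number of parties are new.

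## 9 Conclusion

We determined the sample complexity of vertical synthesis for average marginal error with a public transcript, up to logarithms and in the ranges of Theorem 1. In those ranges, partitioning costs a factor of at most about $1/(\alpha\epsilon)$, and two rounds are enough.

One range remains open. For $k\ge3$ and $m\ge3$ in moderate dimension, our bounds need not match when $m$ grows or $\epsilon$ tends to zero. We make no claim about worst-case marginal error or about efficient generation of the records.

## A Appendix

### A.1 Proof of Lemma 2

Let $P_x$ be the output law on an input $x$ of positive probability. Let $\bar P$ be the mixture of these laws, and put $f=dP_x/d\bar P$. Averaging the privacy inequalities gives
$$\int(f-e^\epsilon)_+\,d\bar P\le\delta,\qquad\int(e^{-\epsilon}-f)_+\,d\bar P\le\delta.$$
Clip $f$ to $[e^{-\epsilon},e^\epsilon]$, then move it toward one endpoint until its integral is $1$. The resulting law $P'_x$ is within total variation $2\delta$ of $P_x$, and $\mathrm{KL}(P'_x\|\bar P)\le(e^\epsilon-1)^2$.

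Couple $\Pi$ with $\Pi'\sim P'_x$ so that they differ with probability at most $2\delta$. With $h$ the binary entropy,
$$I(x;\Pi)\le I(x;\Pi')+I(x;\Pi\mid\Pi')\le(e^\epsilon-1)^2+h(2\delta)+2\delta d\log2.$$
Since $h(2\delta)=O(\delta^{2/3})$, each term is $O(\epsilon^2)$. ∎

### A.2 Proof of Lemma 4

We work inside $H$. Let $\varphi$ be a column of $\Phi$ and put $c=Y^\top\varphi/n$. The $s$ columns give independent copies $c_1,\dots,c_s$.

**Second moment.** Let $Z$ have rows $z_i$. The pivot satisfies $\mathbb Ef_if_{i'}=\langle z_i,z_{i'}\rangle$. Hence $\mathbb E\varphi\varphi^\top=p^2ZZ^\top+(1-p^2)I$. Since $ZZ^\top\succeq YY^\top$ and $p\le1/2$,
$$\Gamma:=\mathbb Ecc^\top\succeq p^2\Sigma^2+\frac{\Sigma}{2n}.$$

**Fourth moment.** Put $\Lambda=\Gamma+p^2\eta\Sigma+\frac\eta nI$ and $h=\Lambda^{-1/2}c$. Then $\mathbb Ehh^\top\preceq I$. With $M=\Lambda^{-1/2}Y^\top/n$, write
$$h=h_1+h_2,\qquad h_1=pMf,\qquad h_2=M(\varphi-pf).$$
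We have $ff^\top\preceq nI$. Therefore $h_1h_1^\top\preceq p^2\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\preceq I/\eta$, and $\|h_1\|^2\le1/\eta$.

From $\Lambda\succeq\Sigma/(2n)$ we get $\|M\|^2\le2$. From $\Lambda\succeq\eta I/n$ and $\operatorname{tr}\Sigma\le1$ we get $\|M\|_F^2\le1/\eta$. Given $f$, the entries of $\varphi-pf$ are independent, centered and bounded by $2$. So for every unit vector $v$,
$$\mathbb E[\|h_2\|^4\mid f]=O(\eta^{-2}),\qquad\mathbb E[\langle v,h_2\rangle^4\mid f]=O(1).$$
Cauchy–Schwarz gives $\mathbb E[\|h\|^2\langle v,h\rangle^2\mid f]\le O(\eta^{-1})(1+\langle v,h_1\rangle^2)$. Also $\mathbb E\langle v,h_1\rangle^2\le\mathbb E\langle v,h\rangle^2\le1$. Thus $\mathbb E\|h\|^2hh^\top\preceq O(\eta^{-1})I$.

**Concentration.** Apply (F2) with $x=s/2$ to $s$ independent copies of $\mathbb Ehh^\top-hh^\top$. By the choice of $s$, with probability at least $1-\beta$,
$$\frac1s\sum_lc_lc_l^\top\succeq\Gamma-\frac\Lambda2=\frac12\Big(\Gamma-p^2\eta\Sigma-\frac\eta nI\Big).$$
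Let $v$ be a unit vector with $\lambda:=v^\top\Sigma v>4\eta$. Since $v^\top\Sigma^2v\ge\lambda^2$,
$$\frac1s\sum_l\langle v,c_l\rangle^2\ge\frac12\Big(p^2\lambda(\lambda-\eta)+\frac{\lambda/2-\eta}n\Big)\ge\frac12\Big(p^2\eta^2+\frac\eta n\Big).\tag2$$

Suppose also that $Pv=0$. Then $W^\top v=0$, so the left side of (2) equals $\sigma^2\|G^\top v\|^2/n^2$. By (F1), $\|G\|^2=O(\dim H+s)$ with probability at least $1-\beta$. For large $C'$ this contradicts (2). Hence $v^\top\Sigma v\le4\eta$ for all unit $v$ with $Pv=0$. ∎

### A.3 Proof of Theorem 3

**Local truncation.** Suppose
$$n\ge\frac\sigma\eta\Big(2\sqrt{du}+\sqrt{2m\log(m/\beta)}\Big),$$
which is $\tilde O(\sqrt d/(\alpha^2\epsilon))$. By (F1), with probability at least $1-\beta$, every noise matrix of Phase 1 has norm at most $\eta/m$.

On this event, party $j$'s true second moment exceeds $\eta/m$ in every direction of $H_j$. It is at most $3\eta/m$ in every direction orthogonal to $H_j$. Its trace is $1/m$, so $\dim H_j\le1/\eta$. Therefore $\dim H\le\min\{du,m/\eta\}=O(D)$.

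Apply Lemma 3(ii) to each party's component and sum over the parties. For any vectors $b_i$ in a unit ball,
$$\Big\|\frac1n\sum_i(z_i-y_i)\otimes b_i\Big\|_F^2\le3\eta.\tag3$$

**Global truncation.** For $p=1/(\sigma\sqrt s)$, the hypothesis of Lemma 4 holds once $n$ exceeds a constant times
$$\frac{\sigma^2\sqrt{s(\dim H+s)}}\eta=\tilde O\Big(\frac{\sqrt D}{\alpha^3\epsilon^2}+L_2\Big).$$
For $p=0$, it holds once $n$ exceeds a constant times
$$\frac{\sigma^2(\dim H+s)}\eta=\tilde O\Big(\frac D{\alpha^2\epsilon^2}+L_2\Big).$$
Note that $L_2\le L_k$. On the event of Lemma 4, Lemma 3(ii) gives (3) with $y_i-Py_i$ in place of $z_i-y_i$ and $4\eta$ in place of $3\eta$.

Let $T'=\frac1n\sum_i(Py_i)^{\otimes k}$. Replacing one tensor factor at a time yields
$$\|T(X)-T'\|_F\le k(\sqrt3+2)\sqrt\eta\le4k\sqrt\eta.$$

**Batch sums.** Condition on Phases 1, 3 and 4. This leaves the law of the signs and noise of Phase 2 unchanged. Any $k-1$ signs of one record are independent and uniform. So $\mathbb E\prod_l\xi_{i_ll}$ is $1$ when $i_1=\dots=i_k$ and $0$ otherwise. It follows that $\mathbb E\hat T=T'$.

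The Khintchine–Kahane inequality and $\operatorname{rank}P\le s$ give $\mathbb E\|PS_{I,l}\|^{2k}=O((b+s\sigma^2)^k)$. The batches are independent. By Hölder's inequality, for $n\ge b$,
$$\mathbb E\|\hat T-T'\|_F^2\le\frac1{n^2}\sum_I\mathbb E\prod_l\|PS_{I,l}\|^2=O\Big(\frac{(s\sigma^2)^{k-1}}n\Big).$$
This is at most $\eta$ once $n\ge\tilde O(L_k)$.

**Output.** The table $X$ is a candidate in Phase 6, so $\|T(\hat X)-T(X)\|_F\le2\|\hat T-T(X)\|_F$. The failure events have total probability at most $3\beta$. By Lemma 3(i),
$$\mathbb E\,\mathrm{TVD}_k(X,\hat X)\le(eu)^{k/2}(4k+1)\sqrt\eta+3\beta\le\alpha$$
when $c(k,u)$ is small enough. ∎

### A.4 Proof of Theorem 4

**Blocks.** Run Phase 1, and rescale each party's vectors by $\sqrt m$ so that they have norm $1$. On the good event of Appendix A.3, each rescaled noisy second-moment matrix is within $\eta$ of the true one.

Split $H_j$ into spectral bands $(\lambda,2\lambda]$ of the noisy matrix, for $\lambda=2\eta,4\eta,\dots$ up to $2$. On such a band the true second moment lies between $\lambda/2$ and $3\lambda$ in every direction. The band therefore has dimension at most $2/\lambda$.

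A *block* assigns a party and a band to each of the $k$ tensor factors. There are $J=O((m\log(1/\eta))^k)$ blocks. The corresponding tensors sum to $m^{k/2}\cdot\frac1n\sum_iy_i^{\otimes k}$. Put $\gamma=c\alpha/J$ with $c$ small, and $\sigma_1=\sigma\sqrt J$. By (3), Lemma 3(i) and Phase 6, it suffices to estimate each block to Frobenius error $O(\gamma)$ with failure probability at most $2\beta/J$.

Fix a block and let $\lambda$ be its smallest band label. The owner of that band is the *selector*, with ties broken in a fixed way. Grouping the factors by party, the block is
$$F=\frac1n\sum_ia_i\otimes b_i^1\otimes\dots\otimes b_i^\ell,\qquad\ell\le q-1,$$
where the selector holds $a_i$. All these vectors have norm at most $1$. Since $a_i$ has a factor in the band $\lambda$, we have $\|\frac1n\sum_ia_ia_i^\top\|\le3\lambda$.

In round one, the other parties publish $\tilde b_i^l=b_i^l+N(0,\sigma_1^2I)$, with independent noise. They need only their own bands and the public labels to do so.

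**Candidates.** The tensor $F$ is an average of products of $k$ unit-ball vectors, each in dimension at most $2/\lambda$. By random sampling, it is within $\gamma$ of an average of $\lceil\gamma^{-2}\rceil$ such products. Round every factor to a $\gamma/k$-net of its unit ball. This gives a public set $\mathcal N$ containing a point $F_0$ with $\|F_0-F\|_F\le2\gamma$, and
$$\lambda\log|\mathcal N|=\tilde O(\gamma^{-2}).\tag4$$
Let $\mathcal V$ be the set of normalized differences of distinct points of $\mathcal N$. If $\mathcal N$ is a single point, there is nothing to select.

**One direction.** Fix $V\in\mathcal V$, and let $c_i$ be the contraction of $V$ with $a_i$. Then $\frac1n\sum_i\|c_i\|_F^2\le3\lambda$. Let $c_i'$ be the projection of $c_i$ onto the ball of radius $\lambda/\gamma$. We have
$$\frac1n\sum_i\|c_i-c_i'\|_F\le\frac\gamma\lambda\cdot\frac1n\sum_i\|c_i\|_F^2\le3\gamma.$$

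Put $Z_i=\langle c_i',\tilde b_i^1\otimes\dots\otimes\tilde b_i^\ell\rangle$ and $S^2=(1+\sigma_1^2)^\ell$. The $Z_i$ are independent and satisfy $\mathbb EZ_i^2\le S^2\|c_i'\|_F^2$. The average of their means is within $3\gamma$ of $\langle V,F\rangle$.

Each $Z_i$ is a Gaussian polynomial of degree at most $\ell$. Hypercontractivity gives $\|Z_i\|_{L^\nu}\le\nu^{\ell/2}S\lambda/\gamma$ for $\nu\ge2$. Clip $Z_i$ to $[-M,M]$ with $M=e\nu^{\ell/2}S\lambda/\gamma$. This changes its mean by at most $Me^{-\nu}$, which is at most $\gamma$ for a suitable $\nu=O(\log(S/\gamma))$.

Let $\hat\mu_V$ be the average of the clipped variables, and put $x=\log(2J|\mathcal N|^2/\beta)$. By Bernstein's inequality, with probability at least $1-\beta/J$,
$$\max_{V\in\mathcal V}|\hat\mu_V-\langle V,F\rangle|\le4\gamma+O\Big(\sqrt{\lambda S^2x/n}+Mx/n\Big).$$

**Selection.** Define $\operatorname{score}(F')=\max_{V\in\mathcal V}|\langle V,F'\rangle-\hat\mu_V|$. Given the first round, its sensitivity is at most $2M/n$. In round two, the selector runs the $(1/\sigma_1,0)$-DP exponential mechanism [24] on $\mathcal N$. With probability at least $1-\beta/J$, the output $\hat F$ has score within $O(\sigma_1Mx/n)$ of the minimum.

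By (4), all these errors are $O(\gamma)$ once
$$n\ge\tilde O\big((S^2+\sigma_1S)\gamma^{-4}\big).$$
This threshold is $\tilde O(\alpha^{-4}\epsilon^{-(2q-2)})$, because $\ell\le q-1$ and $q\ge2$. Testing in the direction of $\hat F-F_0$ gives
$$\|\hat F-F_0\|_F\le\operatorname{score}(\hat F)+\operatorname{score}(F_0)=O(\gamma).$$

**Privacy.** The sensitivity bounds hold whether or not the good event occurs. Each block costs at most $(2k+\frac12)/\sigma_1^2$ in zCDP, and Phase 1 costs $2/\sigma^2$. The total is at most $7k/\sigma^2$, as in Theorem 2. ∎

### A.5 Proof of Lemma 5

**The prior.** Put $\tau=1/(8\sqrt r)$, and let $\gamma$ be the law of an $N_1\times r$ matrix with independent $N(0,\tau^2)$ entries. Let $\phi(x)=\min\{1,(2-2x)_+\}$ and
$$\chi(\Theta)=\phi(\|\Theta\|/B)\prod_j\phi(\|\Theta_j\|).$$
Take $d\pi\propto\chi\,d\gamma$. This prior is supported on the convex set $\mathcal C$, so $\bar\Theta(t)\in\mathcal C$.

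Let $\pi_0$ be the product law defined in the same way without the factor $\phi(\|\Theta\|/B)$. By (F1), $\mathbb E_\gamma\|\Theta_j\|\le1/4$. Markov's inequality gives $\mathbb E_\gamma\phi(\|\Theta_j\|)\ge1/2$.

Hence the Gaussian law of each block is an equal mixture of its $\pi_0$-law and another symmetric law. We can thus couple $\Theta\sim\pi_0$ with $\Theta'\sim\gamma$ so that $\mathbb E[\Theta'\mid\Theta]=\Theta/2$. By Jensen's inequality and (F1),
$$\mathbb E_{\pi_0}\|\Theta\|\le4\tau\sqrt{N_1}=B/4.$$
So $\mathbb E_{\pi_0}\phi(\|\Theta\|/B)\ge1/2$.

It follows that, under $\pi$, each entry has density at most four times that of $N(0,\tau^2)$. A density bounded by $M$ has second moment at least $1/(12M^2)$. Therefore
$$\mathbb E_\pi\|\Theta\|_F^2\ge\tau^2N_1r/32.\tag5$$

**Accuracy gives an estimator.** Taking a submarginal cannot increase total variation, so $\mathrm{TVD}_2\le\mathrm{TVD}_k$. Read every value of $\hat X$ other than $\pm1$ as $0$. The mean of $x_ax_b$ over $\hat X$ then estimates its population value with expected error at most $2\alpha+n^{-1/2}\le3\alpha$, on average over attribute pairs.

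Let $a$ be a non-anchor bit, and let $b$ be an anchor bit whose row of $A$ is the $l$-th basis vector. The arcsine law gives
$$\mathbb Ex_ax_b=\frac2\pi\arcsin(\Theta_{al}/2).$$
Apply the Lipschitz inverse $y\mapsto2\sin(\pi y/2)$ to the estimates. Average over all attribute pairs that correspond to $(a,l)$, and call the result $\tilde\Theta_{al}$.

Each underlying bit fills at least $w/(2w')$ attributes. Each basis vector is used by at least $N_0/(2r)$ anchor bits. Thus each $(a,l)$ corresponds to an $\Omega(1/(N_1r))$ fraction of all attribute pairs, and these sets of pairs are disjoint. Consequently
$$\mathbb E\sum_{a,l}|\tilde\Theta_{al}-\Theta_{al}|\le C_2\,\alpha N_1r,$$
where $C_2$ does not depend on $c_0$.

Clip each estimate to $[-L\tau,L\tau]$. Its squared error is then at most
$$4L\tau|\tilde\Theta_{al}-\Theta_{al}|+2(|\Theta_{al}|-L\tau)_+^2.$$
Choose the absolute constant $L$ so that the second term has mean at most $\tau^2/128$. Since $\tau\ge\alpha/(8\sqrt{c_0})$, we can then choose $c_0$ so that $4LC_2\alpha\le\tau/128$. The total mean squared error is at most $\tau^2N_1r/64$. The posterior mean does at least as well, so (5) gives
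$$\mathbb E\langle\bar\Theta,\Theta\rangle=\mathbb E\|\bar\Theta\|_F^2\ge\tau^2N_1r/64.\tag6$$

**The gradient bound.** The function $\chi$ is Lipschitz with compact support. The density $P_\Theta(t)$ is smooth in $\Theta$ near $\mathcal C$, with derivatives bounded uniformly in $t$. Gaussian integration by parts gives
$$\frac{\mathbb E\langle\bar\Theta,\Theta\rangle}{\tau^2}=\mathbb E_\pi\int\langle\bar\Theta(t),\nabla P_\Theta(t)\rangle\,d\mu(t)+\frac{\mathbb E_\gamma\langle M_\Theta,\nabla\chi\rangle}{\mathbb E_\gamma\chi},$$
where $M_\Theta=\mathbb E[\bar\Theta\mid\Theta]\in\mathcal C$.

Along any direction in $\mathcal C$, each factor of $\chi$ has derivative at most $2$ in absolute value. By the two lower bounds of $1/2$ above, the global factor contributes at most $4$ to the last term, and each block factor at most $8$. The last term is therefore at most $12N_1$. For small $\alpha_0$ we have $r\ge1536$, so this is at most $N_1r/128$. The first claim follows from (6).

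**The information bound.** The function $\chi$ is symmetric and log-concave. By Anderson's inequality,
$$\mathbb E_\pi e^{\langle M,\Theta\rangle}=e^{\tau^2\|M\|_F^2/2}\,\frac{\mathbb E_\gamma\chi(\Theta+\tau^2M)}{\mathbb E_\gamma\chi(\Theta)}\le e^{\tau^2\|M\|_F^2/2}.$$
Now (F3) and (6) give $I(\Theta;\Pi)\ge\mathbb E\|\bar\Theta\|_F^2/(2\tau^2)\ge N_1r/128$. ∎

### A.6 Proof of Lemma 6

By (1), the transcript density given $v$ is
$$F_t(v)=\prod_jh_{j,t}(v^j),\qquad h_{j,t}(v^j)=\mathbb E_{\xi^j}\,p_j\big(t\mid\operatorname{sign}(v^j+\xi^j)\big),$$
where the fixed records are omitted from the notation. Each $h_{j,t}$ is smooth, and is either positive everywhere or identically zero. Transcripts with a zero factor contribute nothing.

Given $(v,\Pi)$, the vectors $\xi^1,\dots,\xi^m$ remain independent, because their posterior density is a product. Define
$$a_j=\nabla\log h_{j,t}(v^j)=\mathbb E[\xi^j\mid v,\Pi=t],\qquad a=(a_1,\dots,a_m).$$

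**Size of $a$.** Given $v$, the transcript depends on $\xi$ only through $x$. By (F3) and Lemma 2, applied for each fixed $v$,
$$\mathbb E\|a\|^2\le2I(\xi;\Pi\mid v)\le2I(x;\Pi\mid v)\le2\kappa.\tag7$$

**Orthogonality across parties.** For $j\ne l$, posterior independence gives $a_ja_l^\top=\mathbb E[\xi^j\xi^{l\top}\mid v,\Pi]$. Taking expectations, $\mathbb Ea_ja_l^\top=0$. Hence, although $\|A\|$ may be large,
$$\mathbb E\|A^\top a\|^2=\sum_j\mathbb E\|A_j^\top a_j\|^2\le\mathbb E\|a\|^2.\tag8$$

**The gradient.** We have $Q_\Theta(t)=\mathbb E_vF_t(v)$. The vector $v+\xi$ has the nonsingular covariance $K+I$. The heat equation for its density gives
$$dQ_\Theta(t)=\tfrac12\langle dK,\ \mathbb E_v\nabla^2F_t(v)\rangle.$$
Only the off-diagonal blocks $K_{jl}=A_jA_l^\top$ vary. The corresponding blocks of $\nabla^2F_t$ are $F_t\,a_ja_l^\top$. Let $\hat a_j$ be $a_j$ padded with zeros to length $N$. The gradient with respect to all of $A$ is then
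$$\mathbb E_v\Big[F_t(v)\Big(a\,(A^\top a)^\top-\sum_j\hat a_j\,(A_j^\top a_j)^\top\Big)\Big].$$

The matrix in parentheses has nuclear norm at most $\|a\|\|A^\top a\|+\|a\|^2$. The gradient with respect to $\Theta$ consists of a subset of the rows, so its nuclear norm is no larger than that of the full gradient.

Integrating $\mathbb E_v[F_t(v)\,\cdot\,]$ against $\mu$ gives the expectation over the joint law of $(v,\Pi)$. By Cauchy–Schwarz, (8) and (7),
$$\int\|\nabla_\Theta Q_\Theta(t)\|_*\,d\mu(t)\le2\,\mathbb E\|a\|^2\le4\kappa.\qquad∎$$

### A.7 Proof of Theorem 5

By the product rule, $\nabla P_\Theta$ is a sum of $n$ terms. Each is an average, over the other records, of a one-record gradient $\nabla Q_\Theta$.

**The partition term.** We have $\|\bar\Theta(t)\|\le B$, and the operator and nuclear norms are dual. Lemmas 5 and 6 give
$$\frac{N_1r}{128}\le2\sqrt{N_1/r}\cdot4n\kappa.$$
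Hence $n=\Omega(\sqrt{N_1}\,r^{3/2}/\epsilon^2)=\Omega(\sqrt D/(\alpha^3\epsilon^2))$.

**The one-round term.** Let $U$ be the public coins and $M_j$ the message of party $j$. Given $U$, the messages are outputs of a product channel, so
$$I(\Theta;\Pi)\le\sum_jI(X^j;M_j\mid U).$$
The right side depends only on the marginal laws of the $X^j$. These are unchanged if all underlying bits of the table are drawn independently and uniformly. Under that law, the right side equals
$$I(X;\Pi)\le\sum_iI(x_i;\Pi\mid x_{-i})\le n\kappa,$$
by independence of the records and Lemma 2. Lemma 5 now gives $n\ge N_1r/(128\kappa)=\Omega(D/(\alpha^2\epsilon^2))$.

**The central term.** Regard the protocol as a central mechanism. Apply Lemma 5 to the hard family with $d$ blocks of one attribute each. Then $d/3\le N_1\le d$. Every row of $\bar\Theta$ has norm at most $1$, so $\|\bar\Theta\|_F\le\sqrt{N_1}$.

In this family a record can be generated as
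$$x_a=\operatorname{sign}(g_a),\qquad g_a=\langle A_a,\omega\rangle+s_a\zeta_a,\qquad s_a^2=2-\|A_a\|^2\ge1,$$
where $\omega\sim N(0,I_r)$ and the $\zeta_a\sim N(0,1)$ are independent. The score $S$ of $(\omega,g)$ with respect to $\Theta$ has rows
$$S_a=\frac{\zeta_a\,\omega}{s_a}-\frac{(\zeta_a^2-1)\,\Theta_a}{s_a^2}.$$
It is centered and satisfies $\mathbb E\langle M,S\rangle^2\le3\|M\|_F^2$ for every fixed $M$. In particular, $\mathbb E\|S\|_F\le\sqrt{3N_1r}\le\sqrt3\,d$.

One record contributes $\mathbb E\langle\bar\Theta(\Pi),S\rangle$ to the integral in Lemma 5. Let $\Pi'$ be the transcript when that record is replaced by a fixed one. Given $\Theta$ and the other records, $\Pi'$ is independent of $S$.

For bounded $f$, applying DP to the positive and negative parts of $f$ gives
$$\mathbb Ef(\Pi)\le\mathbb Ef(\Pi')+(e^\epsilon-1)\mathbb E|f(\Pi')|+2\delta\sup|f|.$$
Apply this to $f(t)=\langle\bar\Theta(t),S\rangle$ for each value of $(\omega,g)$, and average. Since $\delta\le\epsilon/d$,
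$$\mathbb E\langle\bar\Theta(\Pi),S\rangle\le2\epsilon\sqrt{3N_1}+2\delta d\sqrt{3N_1}\le7\epsilon\sqrt{N_1}.$$
Thus $N_1r/128\le7n\epsilon\sqrt{N_1}$, and $n=\Omega(\sqrt d/(\alpha^2\epsilon))$. Combining this with each of the two bounds above proves the theorem. ∎

### A.8 Proof of Theorem 1

Apply Theorem 5 at $n=\max\{n^*,\lceil\alpha^{-2}\rceil\}$. We have $R_{\rm int}\ge\alpha^{-3}$. After decreasing $\alpha_0$, we get $c_1R_{\rm int}>\lceil\alpha^{-2}\rceil$, and so $n^*\ge c_1R_{\rm int}$. The same argument gives $n_1^*\ge c_1R_{\rm one}$.

Since $D\ge\alpha^{-2}$, we have $L_2\le R_{\rm int}\le R_{\rm one}$. Under (b), $L_k\le\sqrt d/(\alpha^2\epsilon)$. Theorems 2 and 3 therefore give both upper bounds under (a) or (b). Under (c) or (d), the second term of Theorem 4 is $O(L_2)$, which gives the two-round upper bound. ∎
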